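\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bs}{\mathscr{B}}
\newcommand{\jw}{\mathrm{j}\omega}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dn}[1]{\|#1\|_{\star}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Delay-Independent Mean-Square Stability of LPV Systems with Spontaneous Poissonian Jumps: the Rare-Jump Threshold and the Critical Intensity of a Scalar Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how often the parameters and delays of a linear parameter varying (LPV) system may jump if mean-square stability is to hold for every Markov kernel of that intensity and all bounded delays above a given $h_0\ge0$. Standard Lyapunov-Krasovskii tests certify an intensity that decays like the reciprocal of the upper delay bound. For Hurwitz state matrices and any number of delays, we identify a frequency-wise joint spectral radius $r$ such that a positive intensity, independent of the delay bound, is tolerated if $r<1$, and none is tolerated if $r>1$. For one delay, we give linear matrix inequalities (LMIs) for analysis and state-feedback synthesis that do not contain the upper delay bound. Under a common Krasovskii inequality, they certify an intensity that \emph{grows} linearly with $h_0$. This order is exact for every stable scalar loop with $H_\infty$ gain below one and $L_1$ gain above one: the critical intensity is $\Theta(1+h_0)$. The same loops tolerate no positive intensity if the new delay may depend on the earlier jump times.
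\end{abstract}

\noindent{\it Key words:} LPV systems, stochastic hybrid systems, mode-dependent delay, delay-independent stability, joint spectral radius.

\section{Introduction}

Failures, changes of operating point and rerouting in communication networks make the dynamics and the delays of a plant change abruptly. Such plants are commonly modeled as Markov jump linear systems with mode-dependent delays \cite{BL,XCL,HM10,DBJ}. Briat \cite{B18} studied delay-free LPV systems whose parameter jumps at Poissonian times in a continuum. Zakwan \cite{Z} added a parameter-dependent delay, derived sufficient LMIs, and raised the question of where their conservatism comes from.

In the first test of \cite{Z}, the Krasovskii matrix is multiplied by $1+2\bar\lambda(\rho)h$, where $\bar\lambda$ is the jump intensity and $h$ bounds the delay. Factors of this kind, such as $1+\lambda(h-h_0)$ for delays in $[h_0,h]$ and intensity at most $\lambda$, are standard for mode-dependent delays; see, e.g., \cite{XCL,HM10}. They arise because an upward jump of the delay replays a piece of the past. With such a factor, the certified intensity decays like $1/h$, even for a plant that is stable for every constant delay.

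Razumikhin and comparison arguments \cite{HM09,CMRW} avoid the factor by majorizing the delayed state. They discard phase information and do not recover the frequency-domain conditions known for constant delays \cite{CL,GKC}. For a \emph{given} jump law and \emph{given} delays, exact characterizations exist in terms of second-moment operators and complete Lyapunov-Krasovskii functionals \cite{SBO,B26}. To our knowledge, no existing result determines when delay-independent stability survives rare Poissonian jumps, or how the tolerable intensity scales with the delay.

In this paper we study the critical intensity $\lambda^*(h_0)$ below which the system is mean-square stable for all jump kernels and all bounded delays not smaller than $h_0$. The contributions are as follows.
\begin{enumerate}
\item For Hurwitz $A(\rho)$ and any number of delays, Theorem \ref{T1} gives a number $r$ such that $\lambda^*(0)>0$ if $r<1$ and $\lambda^*\equiv0$ if $r>1$. For constant matrices and one delay, $r<1$ is the classical test for constant delays. With two delays it can be strictly stronger.
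\item For one delay, Theorem \ref{T2} gives LMIs whose factor does not involve $h$ and tends to one as $h_0\to\infty$. If the classical Krasovskii inequality has a common solution, then $\lambda^*(h_0)$ grows at least linearly. Theorem \ref{T4} converts these LMIs into synthesis conditions without further conservatism.
\item For a stable scalar loop with transfer function $G$ and impulse response $g$ such that $\|G\|_\infty<1<\|g\|_1$, Theorem \ref{T3} shows that $\lambda^*(h_0)=\Theta(1+h_0)$. Thus long delays tolerate \emph{more} jumps than short ones.
\item For the same loops, Proposition \ref{P1} shows that no positive intensity is tolerated once the new delay may depend on the earlier jump times. Any argument that remains valid for such delays, as the usual one does, must therefore miss the results above.
\end{enumerate}
The main idea is to measure a signal by the largest expected energy that it carries between two consecutive Poisson times. In this norm a spontaneously jumping delay has gain at most one, whatever its size and intensity.

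Section 2 presents the model and this norm. Stability is analyzed in Section 3 and synthesis is treated in Section 4. Section 5 gives examples and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for induced norms, $\|F\|_1=\int_0^\infty\|F(t)\|dt$, and $\Sym[M]=M+M^T$. The symbol $*$ denotes convolution or, inside a matrix, a symmetric block. The letter $C$ denotes constants that may change from line to line. Finally, $\Pi(a)$ is a Poisson variable of mean $a$, independent of everything else, $p_l(a)=\mathbb P[\Pi(a)=l]$ with $p_{-1}=0$, and $p^*(a)=\max_lp_l(a)$.

\section{System Description and Preliminaries}

We consider the model of \cite{Z} with $m\ge1$ delays,
\begin{equation}\label{sys}
\dot x(t)=A(\rho)x(t)+\sum_{i=1}^mA_i(\rho)x(t-\tau_i(\rho))+B(\rho)u(t),\qquad x|_{[-h,0]}=\phi ,
\end{equation}
where $x\in\mathbb R^n$, $\phi$ is continuous, and $u\equiv0$ until Section 4. The parameter $\rho=\rho(t)$ takes values in a compact box $\Bs$ with nonempty interior. The matrices are continuous on $\Bs$, and the delays $\tau_i:\Bs\to[h_0,h]$ are Borel functions, with $0\le h_0\le h<\infty$. The parameter is a piecewise constant Markov process with transition rates $\kappa(\rho,d\theta)$. We say that $\kappa$ has intensity at most $\lambda$ if $\kappa(\rho,\Bs)\le\lambda$ for all $\rho$. No density is assumed.

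\begin{definition}
The system is mean-square stable (MSS) if $\E|x(t)|^2\to0$ for all $\phi$ and $\rho(0)$. It is exponentially MSS if there are $C,\eta>0$ such that $\E|x(t)|^2\le Ce^{-\eta t}\|\phi\|_\infty^2$ for all $\phi$ and $\rho(0)$.
\end{definition}

\begin{definition}
The critical intensity $\lambda^*(h_0)$ is the supremum of the $\lambda>0$ such that \eqref{sys} is MSS for every kernel of intensity at most $\lambda$, every $h<\infty$ and all delays $\tau_i:\Bs\to[h_0,h]$. It is zero if there is no such $\lambda$.
\end{definition}

The function $p^*$ is nonincreasing, because adding an independent variable cannot increase the largest atom. Unimodality of the Poisson law and \cite[Proposition A.2.7]{BHJ} give
\begin{equation}\label{poi}
\sum_{l\ge0}\big(p_{l-1}(a)-p_l(a)\big)_+=\frac12\sum_{l\ge0}|p_{l-1}(a)-p_l(a)|=p^*(a)\le\min\{1,(2ea)^{-1/2}\}.
\end{equation}

\subsection{A Norm for Spontaneous Jumps}

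Let $\kappa$ have intensity at most $\lambda$. By the standard uniformization construction, $\rho(t)=\rho_{N(t)}$, where $N$ is a Poisson process of rate $\lambda$ and the sequence $(\rho_k)_{k\ge0}$, which may repeat values, is independent of $N$. In the stability proofs we condition on this sequence, treat it as deterministic, and obtain bounds that are uniform over all sequences.

Fix a horizon $T<\infty$. A \emph{signal} is a process that is bounded on $[0,T]$, progressively measurable for the filtration of $N$, and zero for $t<0$. Define
\[
e_k(y)=\E\int_0^T\one_{\{N(t)=k\}}|y(t)|^2dt,\qquad \dn y=\sup_{k\ge0}e_k(y)^{1/2},
\]
and put $(S_\sigma y)(t)=y(t-\sigma)$ and $(D_iy)(t)=y(t-\tau_i(\rho(t)))$.

\begin{lemma}\label{L1}
For every signal $y$ and every $\sigma\ge0$,
\begin{equation}\label{key}
e_k(S_\sigma y)\le\sum_{l=0}^kp_l(\lambda\sigma)\,e_{k-l}(y).
\end{equation}
Hence $\dn{S_\sigma y}\le\dn y$, $\dn{D_iy}\le\dn y$, and $\dn{F*y}\le\|F\|_1\dn y$ for deterministic $F$.
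\end{lemma}
\pf The increment $N(t+\sigma)-N(t)$ is independent of $(N(t),y(t))$, which gives \eqref{key}. The other bounds follow from $e_k(D_iy)=e_k(S_{\tau_i(\rho_k)}y)$ and Minkowski's inequality. \epf

Although $\dn\cdot$ is only a supremum over $k$, it suffices for stability. Consider the forced equation
\begin{equation}\label{forced}
\dot x=A(\rho)x+\sum_iA_i(\rho)D_ix+f,\qquad x(0)=x_0,\qquad x(t)=0\ \text{ for }t<0 .
\end{equation}

\begin{lemma}\label{L2}
Assume that the solutions of \eqref{forced} satisfy
\begin{equation}\label{iss}
\dn x\le C(|x_0|+\dn f)
\end{equation}
with $C$ independent of $T$, $(\rho_k)$, $x_0$ and the signal $f$. Then \eqref{sys} is exponentially MSS.
\end{lemma}
\pf Let $x$ solve \eqref{sys}. The signal $\tilde x(t)=e^{\eta t}x(t)\one_{\{t\ge0\}}$ solves \eqref{forced} with
\[
f=\eta\tilde x+\sum_i(e^{\eta\tau_i(\rho)}-1)A_i(\rho)D_i\tilde x+f_0,
\]
where $f_0$ collects the terms containing $\phi$. It is supported in $[0,h]$ and bounded by $C\|\phi\|_\infty$. For small $\eta>0$, depending on $h$, Lemma \ref{L1} lets us absorb the first two terms into the left side of \eqref{iss}. Thus $\dn{\tilde x}\le C\|\phi\|_\infty$, and the equation gives the same bound for the derivative of $\tilde x$. Put $w=|x|^2+|\dot x|^2$ and let $T\to\infty$:
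\[
\E\int_0^\infty\one_{\{N(t)=k\}}e^{2\eta t}w(t)\,dt\le C\|\phi\|_\infty^2\quad\text{for every }k .
\]
Gronwall's inequality gives $w(t)\le Ce^{at}\|\phi\|_\infty^2$ on every path, for some $a>0$. With $b=2\lambda+a+\eta$ we have $\mathbb P[N(t)>bt]\le e^{-bt}\E e^{N(t)}\le e^{-(a+\eta)t}$. Now use $|x(t)|^2\le2\int_t^{t+1}w$ and split according to whether $N(t+1)\le b(t+1)$:
\[
\E|x(t)|^2\le C\big[(b(t+1)+1)e^{-2\eta t}+e^{-\eta t}\big]\|\phi\|_\infty^2 .
\]
Averaging over $(\rho_k)$ completes the proof. \epf

\subsection{Cyclic Kernels}

Instability will be produced by \emph{cycles}. A cycle of length $K\ge2$ and rate $\mu$ consists of distinct points $\theta_k\in\Bs$, $k\in\mathbb Z/K\mathbb Z$, with jumps from $\theta_k$ to $\theta_{k+1}$ at rate $\mu$. We write $\tau_{ki}=\tau_i(\theta_k)$. The other points of $\Bs$ do not jump and carry the delay $h_0$.

\begin{lemma}\label{L3}
Assume there exist $s$ with $\operatorname{Re}s>0$ and a nonzero $K$-periodic sequence $\xi_k\in\mathbb C^n$ such that, for all $k$,
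\begin{equation}\label{char}
\big((s+\mu)I-A(\theta_k)\big)\xi_k-\mu\xi_{k-1}=\sum_ie^{-s\tau_{ki}}A_i(\theta_k)\,\E\,\xi_{k-\Pi(\mu\tau_{ki})}.
\end{equation}
Then \eqref{sys}, driven by the cycle, is not MSS.
\end{lemma}
\pf Start the cycle at time $-h$ from the uniform law, denote its index by $k(t)$, and take the complex history $x(t)=e^{st}\xi_{k(t)}$ on $[-h,0]$. Since $k(t)$ has independent increments, the moments $M_k(t)=\E[x(t)\one_{\{k(t)=k\}}]$ satisfy, for $t\ge0$,
\[
\dot M_k=(A(\theta_k)-\mu I)M_k+\mu M_{k-1}+\sum_iA_i(\theta_k)\sum_{l\ge0}p_l(\mu\tau_{ki})M_{k-l}(t-\tau_{ki}).
\]
By uniqueness, $M_k(t)=e^{st}\xi_k/K$, so $\E|x(t)|^2\to\infty$. If the system were MSS, the uniform boundedness principle would give $\sup_t\E|x(t)|^2\le C\|\phi\|^2_\infty$ for all continuous $\phi$ and all $K$ initial states. At time $h$ our solution has a continuous history bounded by a deterministic constant. The Markov property, applied to its real and imaginary parts, gives a contradiction. \epf

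For an integer $t\ge0$, put $Z_t=t-\Pi(t)$, which has mean zero and variance $t$. For integers $t\ge t_0\ge1$ and every bounded sequence $(y_l)_{l\in\mathbb Z}$,
\begin{equation}\label{clock}
|\E y_{Z_t}-\E y_{Z_{t_0}}|\le2\sqrt{(t-t_0)/t_0}\;\sup_l|y_l| .
\end{equation}
Indeed, $Z_t$ is distributed as $Z_{t_0}$ plus an independent integer of mean absolute value at most $\sqrt{t-t_0}$. By \eqref{poi}, each unit shift changes the expectation by at most $2t_0^{-1/2}\sup_l|y_l|$.

\section{Stability Analysis}

\subsection{Stability Threshold for Rare Jumps}

For Hurwitz $A(\rho)$, put $G_i(s,\rho)=(sI-A(\rho))^{-1}A_i(\rho)$ and define
\begin{equation}\label{r}
r(\omega)=\inf_{\nu}\ \max\Big\{\nu\Big(\sum_{i=1}^mG_i(\jw,\rho)\xi_i\Big):\ \rho\in\Bs,\ \nu(\xi_i)\le1\text{ for all }i\Big\},\qquad r=\sup_{\omega\in\mathbb R}r(\omega),
\end{equation}
where $\nu$ runs over the norms on $\mathbb C^n$. The norm may depend on the frequency but not on the parameter.

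\begin{theorem}\label{T1}
Assume that $A(\rho)$ is Hurwitz for all $\rho\in\Bs$.
\begin{enumerate}
\item[(i)] If $r<1$, there exists $\lambda_0>0$, depending only on the system matrices, such that \eqref{sys} is exponentially MSS for every kernel of intensity at most $\lambda_0$ and all bounded delays. In particular, $\lambda^*(0)>0$.
\item[(ii)] If $r>1$, then for all $\lambda>0$ and $h_0\ge0$ there exist a cycle of rate at most $\lambda$ and bounded delays $\tau_i\ge h_0$ for which \eqref{sys} is not MSS. In particular, $\lambda^*\equiv0$.
\end{enumerate}
\end{theorem}

We first express $r$ through products. A \emph{tree of depth $d$} assigns a point $\rho_v\in\Bs$ to each word $v$ of length less than $d$ over $\{1,\dots,m\}$, including the empty word $\emptyset$. For a word $v=i_1\cdots i_d$ put
\[
G_v(s)=G_{i_1}(s,\rho_\emptyset)\,G_{i_2}(s,\rho_{i_1})\cdots G_{i_d}(s,\rho_{i_1\cdots i_{d-1}}),
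\]
and let $g_v$ be its impulse response. Let $a_d(s)$ be the maximum of $\sum_{|v|=d}\|G_v(s)\|$ over all trees. Clearly $a_{d+d'}\le a_da_{d'}$. Parts (a) and (c) of the next lemma are versions for trees of the theorems of Rota and Strang \cite{RS} and Berger and Wang \cite{BW}, and we adapt the usual proofs.

\begin{lemma}\label{L4}
Let $A(\rho)$ be Hurwitz for all $\rho\in\Bs$.
\begin{enumerate}
\item[(a)] $a_d(\jw)^{1/d}\to r(\omega)$ as $d\to\infty$.
\item[(b)] If $r<1$, there is $d$ such that $\sum_{|v|=d}\|g_v\|_1\le1/2$ for every tree of depth $d$.
\item[(c)] If $r>1$, there are $\omega\ne0$, a tree and numbers $z_v$ of modulus one such that $\sum_{|v|=d}z_vG_v(\jw)$ has spectral radius larger than one.
\end{enumerate}
\end{lemma}
\pf (a) The limit $\hat r$ exists by submultiplicativity. Let $\mathcal H_d$ be the set of matrices $\sum_vz_vG_v(\jw)$ with $|z_v|=1$, and $\mathcal S_d$ the set of vectors $\sum_vG_v(\jw)\xi_v$ with $|\xi_v|\le1$, both taken over all trees of depth $d$. Here $\mathcal H_0=\{I\}$ and $\mathcal S_0$ is the unit ball. Aligning the phases in one matrix entry gives
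\begin{equation}\label{entry}
n^{-2}a_d(\jw)\le\max_{H\in\mathcal H_d}\|H\|\le\max_{\xi\in\mathcal S_d}|\xi|\le a_d(\jw).
\end{equation}
Moreover, $\mathcal S_{d+1}=\bigcup_\rho\sum_iG_i(\jw,\rho)\mathcal S_d$, with Minkowski sums. If a norm gives the value $q$ in \eqref{r}, then $\mathcal S_d$ has radius $O(q^d)$. Hence $\hat r\le r(\omega)$. Conversely, for $q>\hat r$ the closure $\mathcal S$ of $\sum_{d\ge0}q^{-d}\operatorname{conv}\mathcal S_d$ is the unit ball of a norm, and $\sum_iG_i(\jw,\rho)\mathcal S\subset q\mathcal S$ for all $\rho$. Hence $r(\omega)\le\hat r$.

(b) Fix $q\in(r,1)$. For each $\omega$ there is $d_\omega$ with $a_{d_\omega}(\jw)<q^{d_\omega}$. By continuity and submultiplicativity, $a_d(s)\le C_\omega q^d$ for all $d$ and all $s$ near $\jw$. In a strip around the imaginary axis we also have $a_1(s)\le C/(1+|s|)$, which handles large $|\omega|$. By compactness there is $\eta>0$ such that all $A(\rho)+\eta I$ are Hurwitz and $a_d(-\eta+\jw)\le Cq^d$ for all $d$ and $\omega$. Since $a_d\le a_1^2a_{d-2}$, Fourier inversion gives, for $d\ge2$,
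\[
\sum_v\|g_v(t)\|\le\frac{e^{-\eta t}}{2\pi}\int_{\mathbb R}a_d(-\eta+\jw)\,d\omega\le Cq^de^{-\eta t}.
\]
Integrate and take $d$ large.

(c) Fix $\omega$ with $r(\omega)>1$. Put the matrices $G_i(\jw,\rho)$ simultaneously in block triangular form with irreducible diagonal blocks. A block scaling makes the off-diagonal blocks arbitrarily small. Taking for $\nu$ a maximum of norms on the blocks, we see that the quantity \eqref{r} exceeds one for some diagonal block. We may therefore assume that the family is irreducible.

The set $\mathcal H_1$ has the same linear span as this family, and $\mathcal H_d\mathcal H_{d'}\subset\mathcal H_{d+d'}$. By Burnside's theorem, finitely many matrices $W_l\in\bigcup_d\mathcal H_d$ span all matrices, so that $\|H\|\le C\max_l|\operatorname{tr}(HW_l)|$ for every $H$. By (a) and \eqref{entry}, the set $\bigcup_d\mathcal H_d$ is unbounded. It thus contains matrices with arbitrarily large trace in modulus, and hence one of spectral radius larger than one. If $\omega=0$, perturb $\omega$ slightly. \epf

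\noindent{\it Proof of Theorem \ref{T1}(i):}
Let $x$ solve \eqref{forced}. For $\theta\in\Bs$ put $\Phi_\theta(t)=e^{A(\theta)t}$, $g_i^\theta=\Phi_\theta A_i(\theta)$ and
\[
\Delta_\theta=(A(\rho)-A(\theta))x+\sum_i\big(A_i(\rho)D_ix-A_i(\theta)S_{\tau_i(\theta)}x\big).
\]
Variation of constants gives
\begin{equation}\label{voc}
x=\sum_iS_{\tau_i(\theta)}(g_i^\theta*x)+\Phi_\theta x_0+\Phi_\theta*(f+\Delta_\theta).
\end{equation}
In this proof the constants depend only on the system matrices. Lemma \ref{L1} gives $\dn{\Delta_\theta}\le C\dn x$. For $\theta=\rho_k$, the signal $\Delta_\theta$ vanishes when $N(t)=k$. The term $l=0$ in \eqref{key} then disappears, so
\[
e_k(S_\sigma\Delta_{\rho_k})\le(1-e^{-\lambda\sigma})\dn{\Delta_{\rho_k}}^2\le C\lambda\sigma\dn x^2 .
\]
Let $F$ be a matrix kernel with $[F]:=\int_0^\infty(1+\sqrt t)\|F(t)\|dt<\infty$, or the Dirac mass, with $[F]=1$. The quantity $[\,\cdot\,]$ is submultiplicative under convolution, and $\sup_\theta[\Phi_\theta]<\infty$. Convolve \eqref{voc} with $F$, take $\theta=\rho_k$, and apply Minkowski's inequality to the seminorm $e_k^{1/2}$. Taking the supremum over $k$ yields
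\[
\dn{F*x}\le\sup_{\theta\in\Bs}\sum_i\dn{F*g_i^\theta*x}+C[F]\big(\sqrt\lambda\,\dn x+|x_0|+\dn f\big).
\]
The delays no longer appear. Start from the Dirac mass and apply this inequality $d$ times, with $d$ from Lemma \ref{L4}(b). The successive suprema range over all trees, so
\[
\dn x\le\sup_{\rm trees}\sum_{|v|=d}\dn{g_v*x}+C_d\big(\sqrt\lambda\,\dn x+|x_0|+\dn f\big).
\]
The first term is at most $\dn x/2$. For $\lambda=\lambda_0=(4C_d)^{-2}$ we obtain \eqref{iss}, and Lemma \ref{L2} applies. \epf

\noindent{\it Proof of Theorem \ref{T1}(ii):}
We let a long cycle act as a clock that steers the delays along the tree of Lemma \ref{L4}(c).

\emph{Step 1: closing the tree.} Call the words of length less than $d$ nodes. If $|v|<d-1$, put $\sigma(v,i)=vi$ and $z_{v,i}=1$. If $|v|=d-1$, put $\sigma(v,i)=\emptyset$ and $z_{v,i}=z_{vi}$. Define a block matrix $M$ by
\[
(M\xi)_v=\sum_iz_{v,i}\,G_i(\jw,\rho_v)\,\xi_{\sigma(v,i)} .
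\]
Then $(M^d\xi)_\emptyset=\sum_{|v|=d}z_vG_v(\jw)\xi_\emptyset$, so $M$ has an eigenvalue $\gamma_0$ with $|\gamma_0|>1$.

\emph{Step 2: the clock.} Let $K$ be $\ell$ times the number of nodes, with $\ell$ a large integer. Divide $\mathbb Z/K\mathbb Z$ into blocks of $\ell$ consecutive indices, one for each node $v$, and let $c_v$ be a middle index of block $v$. Put $t_0=\lceil\ell^{3/2}\rceil$. For $k$ in block $v$, set $z_{ki}=z_{v,i}$ and, for the moment, $\theta_k=\rho_v$. Let $t_{ki}\in[t_0,t_0+K)$ be the integer with $k-t_{ki}\equiv c_{\sigma(v,i)}$ modulo $K$. On $K$-periodic sequences with the maximum norm, define
\[
(\mathcal L(\zeta)\xi)_k=\sum_iz_{ki}\,e^{-\zeta t_{ki}}\,G_i(\jw,\theta_k)\,\E\,\xi_{k-\Pi(t_{ki})}.
\]
Let $J$ extend a vector indexed by the nodes to a sequence that is constant on blocks, and put $(R\xi)_v=\E[\xi_{c_v+Z_{t_0}}\mid|Z_{t_0}|<\ell/4]$. Then $RJ=I$ and $\|R\|=\|J\|=1$. Since $k-\Pi(t_{ki})\equiv c_{\sigma(v,i)}+Z_{t_{ki}}$, inequality \eqref{clock} and Chebyshev's inequality give
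\[
\|\mathcal L(0)-JMR\|\le C\big(\sqrt{K/t_0}+t_0/\ell^2\big)=O(\ell^{-1/4}).
\]
Take a small circle around $\gamma_0$ that lies outside the closed unit disk and avoids the spectrum of $M$. On this circle,
\[
(\gamma I-JMR)^{-1}=\gamma^{-1}\big(I+JM(\gamma I-M)^{-1}R\big)
\]
is bounded uniformly in $\ell$. Also, $\gamma_0$ is an eigenvalue of $JMR$. Hence $\mathcal L(0)$ has an eigenvalue inside the circle for large $\ell$. Fix such an $\ell$. Move the $\theta_k$ slightly so that they become distinct while the spectral radius of $\mathcal L(0)$ stays above one.

\emph{Step 3: slowing down.} Since $\mathcal L(\zeta)\to0$ as $\zeta\to+\infty$, the spectral radius equals one at some $\zeta_0>0$. After multiplying all $z_{ki}$ by a common number of modulus one, we have $\det(I-\mathcal L(\zeta_0))=0$. This determinant is an entire function of $\zeta$ and is not identically zero. As $\omega\ne0$, for each $\mu>0$ we can choose
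\[
\tau_{ki}\in\big[t_{ki}/\mu,\ t_{ki}/\mu+2\pi/|\omega|\big]\quad\text{with}\quad e^{-\jw\tau_{ki}}=z_{ki}.
\]
Put $s=\jw+\mu\zeta$ in \eqref{char} and multiply the $k$th equation by $(\jw I-A(\theta_k))^{-1}$. As $\mu\to0$, the matrix of this linear system converges to $I-\mathcal L(\zeta)$, locally uniformly in $\zeta$. By Hurwitz's theorem, for all small $\mu$ it is singular at some $\zeta$ with $\operatorname{Re}\zeta>0$. For small $\mu$ we also have $\mu\le\lambda$ and $\tau_{ki}\ge h_0$. Lemma \ref{L3} completes the proof. \epf

\begin{corollary}\label{C1}
Let $A(\rho)$ be Hurwitz for all $\rho\in\Bs$.
\begin{enumerate}
\item[(a)] If $m=1$, then $r(\omega)$ is the joint spectral radius of $\{G_1(\jw,\rho):\rho\in\Bs\}$. For constant matrices it is the spectral radius of $(\jw I-A)^{-1}A_1$.
\item[(b)] If the matrices are constant and each $A_i=b_ic_i$ has rank one, then $r(\omega)$ is the spectral radius of the nonnegative matrix $\big[\,|c_i(\jw I-A)^{-1}b_l|\,\big]_{i,l=1}^m$.
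\end{enumerate}
\end{corollary}
\pf Both parts follow from Lemma \ref{L4}(a). In case (b), $a_d(\jw)$ is comparable, uniformly in $d$, to the sum of the entries of the $(d-1)$th power of the stated matrix. \epf

For constant matrices and one delay, $r<1$ is the frequency-sweeping test for constant delays \cite{CL,GKC}, so rare jumps do not move the threshold. With several delays, entrywise moduli appear, as they do in the Chazan-Miranker condition for asynchronous iterations \cite{CM}.

\subsection{Stability Result Using LMIs without an Upper Delay Bound}

From now on $m=1$ and $\tau=\tau_1$.

\begin{theorem}\label{T2}
For given $\lambda>0$, $h_0\ge0$ and $\alpha>0$, put
\begin{equation}\label{delta}
\delta=1+\frac{\lambda\,p^*(\lambda h_0)}{\alpha}\ \le\ 1+\frac1\alpha\min\Big\{\lambda,\sqrt{\frac{\lambda}{2eh_0}}\Big\}.
\end{equation}
Assume there exist a continuous matrix function $P(\rho)\succ0$ and a matrix $Q\succ0$ such that
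\begin{equation}\label{lmi}
\begin{bmatrix}\Sym[P(\rho)A(\rho)]+\lambda[P(\theta)-P(\rho)]+W&P(\rho)A_1(\rho)\\ *&-Q\end{bmatrix}\prec0
\end{equation}
holds for all $\theta,\rho\in\Bs$, both with $W=\alpha P(\theta)$ and with $W=\delta Q$. Then \eqref{sys} is exponentially MSS for every kernel of intensity at most $\lambda$ and every bounded delay $\tau\ge h_0$.
\end{theorem}
\pf Let $x$ solve \eqref{forced} and put $x_d=D_1x$. The inequalities are strict and $\Bs$ is compact. Hence there is $q\in(0,1)$ such that, while $N(t)=k$ and with $\theta=\rho_{k+1}$,
\begin{equation}\label{diss}
\frac{d}{dt}\big(x^TP(\rho_k)x\big)+x^T\big(\lambda[P(\rho_{k+1})-P(\rho_k)]+W\big)x\le q\,x_d^TQx_d+C|f|^2 .
\end{equation}
Define
\[
F_k=e_k(P(\rho_{k+1})^{1/2}x),\qquad U_k=e_k(Q^{1/2}x),\qquad V_k=e_k(Q^{1/2}x_d),\qquad F_{-1}=0 .
\]
These sequences are bounded because $T<\infty$. Let $T_k$ be the $k$th jump time of $N$, with $T_0=0$. Since $x$ is continuous and adapted on $[0,T]$, the compensation formula gives, for every quadratic form $\varphi$,
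\[
\E\big[\varphi(x(T_{k+1}))\one_{\{T_{k+1}\le T\}}\big]=\lambda\,\E\int_0^T\one_{\{N(t)=k\}}\varphi(x(t))\,dt .
\]
Integrate \eqref{diss} over $[T_k,T_{k+1})\cap[0,T]$, drop the nonnegative boundary term at $T$, and take expectations. The boundary term at $T_{k+1}$ cancels the term $-\lambda P(\rho_k)$, and for $k\ge1$ the one at $T_k$ equals $-\lambda F_{k-1}$. The two choices of $W$ give, for all $k\ge0$,
\begin{equation}\label{rec}
\lambda(F_k-F_{k-1})+\alpha F_k\le\beta,\qquad \lambda(F_k-F_{k-1})+\delta U_k\le\beta,
\end{equation}
where $\beta=q\sup_kV_k+C(|x_0|^2+\dn f^2)$.

The first inequality yields $F_k\le\beta/\alpha$ by induction. Write $p_l=p_l(\lambda\tau(\rho_k))$. Using \eqref{key}, the second inequality in \eqref{rec}, summation by parts and \eqref{poi}, we get
\begin{align*}
\delta V_k\le\delta\sum_{l=0}^kp_lU_{k-l}&\le\beta+\lambda\sum_{l=0}^kp_l(F_{k-l-1}-F_{k-l})\\
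&=\beta+\lambda\sum_{l=0}^k(p_{l-1}-p_l)F_{k-l}\le\beta+\lambda\,p^*(\lambda h_0)\frac\beta\alpha=\delta\beta .
\end{align*}
Thus $\sup_kV_k\le\beta$, and therefore $(1-q)\beta\le C(|x_0|^2+\dn f^2)$. Together with $F_k\le\beta/\alpha$ and the uniform positivity of $P$, this proves \eqref{iss}. Lemma \ref{L2} applies. \epf

\begin{corollary}\label{C2}
Assume there exist constant matrices $P,Q\succ0$ such that the Krasovskii inequality
\begin{equation}\label{kra}
\begin{bmatrix}\Sym[PA(\rho)]+Q&PA_1(\rho)\\ *&-Q\end{bmatrix}\prec0
\end{equation}
holds for all $\rho\in\Bs$. Then there is $c_0>0$ such that $\lambda^*(h_0)\ge\max\{c_0,\,2ec_0^2h_0\}$ for all $h_0\ge0$.
\end{corollary}
\pf Choose $\alpha>0$ with $\alpha P\preceq Q$, so that \eqref{lmi} holds with $W=\alpha P$. By strictness, it holds with $W=\delta Q$ for all $\delta\le1+\varepsilon$, for some $\varepsilon>0$. Take $c_0=\alpha\varepsilon$ and use \eqref{delta}. \epf

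\subsection{Critical Intensity of a Scalar Loop}

Consider a plant with constant matrices, a column $b$ and a row $c$, in which only the delay jumps:
\begin{equation}\label{loop}
\dot x(t)=Ax(t)+b\,y(t-\tau(\rho)),\qquad y=cx .
\end{equation}
Put $G(s)=c(sI-A)^{-1}b$ and $g(t)=ce^{At}b$. For Hurwitz $A$, we have $\|G\|_\infty=\sup_\omega|G(\jw)|\le\|g\|_1$.

\begin{theorem}\label{T3}
Let $A$ in \eqref{loop} be Hurwitz.
\begin{enumerate}
\item[(i)] If $\|G\|_\infty>1$, then $\lambda^*\equiv0$. If $\|g\|_1<1$, then $\lambda^*\equiv\infty$.
\item[(ii)] If $\|G\|_\infty<1<\|g\|_1$, there are constants $c_1,c_2>0$ such that
\[
c_1(1+h_0)\le\lambda^*(h_0)\le c_2(1+h_0)\qquad\text{for all }h_0\ge0 .
\]
\end{enumerate}
\end{theorem}
\pf (i) Corollary \ref{C1} gives $r=\|G\|_\infty$, so the first claim follows from Theorem \ref{T1}. For the second, Lemma \ref{L1} gives $\dn y\le\|g\|_1\dn y+C(|x_0|+\dn f)$ in \eqref{forced}. This bounds $\dn y$, and then $\dn x$, as required by Lemma \ref{L2}.

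(ii) \emph{Lower bound.} By the strict bounded real lemma, there is $P\succ0$ such that the form $2x^TP(Ax+bv)+(cx)^2-v^2$ is negative definite in $(x,v)$. Substituting $v=cx_d$ shows that \eqref{kra} holds with $Q=c^Tc+\varepsilon I$ for small $\varepsilon>0$. Corollary \ref{C2} applies.

\emph{Upper bound.} We construct a cycle that feeds the plant with the sign pattern of $g$. Choose $L,\varepsilon>0$ such that
\[
\int_0^L|g|-\int_L^\infty|g|\ge1+2\varepsilon .
\]
Let $H\ge\max\{h_0,1\}$, let $K$ be an integer with $\mu:=K/L\ge H$, and put $t_0=\lceil\mu H\rceil$. With $\sgn0=1$, define signs $\chi_k$, $k\in\mathbb Z$, by
\[
\chi_{-l}=\sgn g(l/\mu)\quad(0\le l<K),\qquad\chi_{k+K}=-\chi_k .
\]
Let $t_k\in[t_0,t_0+2K)$ be the integer such that $k-t_k$ is congruent modulo $2K$ to $0$ if $\chi_k=1$, and to $K$ if $\chi_k=-1$. Then $t_{k+K}=t_k$. Take a cycle of length $2K$ and rate $\mu$, with delays $\tau_k=t_k/\mu\in[H,H+2L+1]$.

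For $s\ge0$ and a real $K$-periodic sequence $w$, put
\[
\xi_k=\int_0^\infty e^{(A-sI)\sigma}b\;\E(\chi w)_{k-\Pi(\mu\sigma)}\,d\sigma,\qquad y_k=c\xi_k,\qquad(\mathcal T(s)w)_k=e^{-s\tau_k}\,\E y_{Z_{t_k}} .
\]
Thus $\mathcal T(s)$ is a real $K\times K$ matrix, continuous in $s$. Integration by parts gives
\[
((s+\mu)I-A)\xi_k-\mu\xi_{k-1}=b\chi_kw_k .
\]
Since $y_{k+K}=-y_k$, the choice of $t_k$ gives $\E y_{k-\Pi(t_k)}=\chi_k\E y_{Z_{t_k}}$. Consequently, a nonzero fixed point of $\mathcal T(s)$ yields a nonzero solution of \eqref{char}. As $\mathcal T(s)\to0$ for $s\to\infty$, such a fixed point exists for some $s>0$ as soon as $\det(I-\mathcal T(0))<0$.

At $s=0$, define a row $\psi$ by $\psi w=\E y_{Z_{t_0}}$, and let $\one$ be the vector of ones. In the maximum norm we have $\sup_k|y_k|\le\|g\|_1\|w\|$. Hence $\|\psi\|\le\|g\|_1$ and, by \eqref{clock},
\[
\mathcal T(0)=\one\psi+\mathcal E,\qquad\|\mathcal E\|\le2\|g\|_1\sqrt{2K/t_0}\le2\|g\|_1\sqrt{2L/H}.
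\]
Furthermore,
\[
\psi\one=\int_0^\infty g(\sigma)\,\E\chi_{Z_{t_0}-\Pi(\mu\sigma)}\,d\sigma .
\]
The sign in this integral equals $\sgn g(X_\sigma)$ whenever $X_\sigma=(\Pi(\mu\sigma)-Z_{t_0})/\mu$ lies in $[0,L)$. For $\sigma\le L$, the variable $X_\sigma$ has mean $\sigma$ and variance at most $(L+2)H/\mu$. So, as $\mu/H\to\infty$, the integrand tends to $|g(\sigma)|$ for each $\sigma\in(0,L)$. It is always at least $-|g(\sigma)|$. By dominated convergence, there is $C_0\ge1$, depending only on $g$, such that $\psi\one\ge1+\varepsilon$ whenever $\mu\ge C_0H$.

Choose $H_0\ge1$, depending only on $g$, such that $H\ge H_0$ implies $\|\mathcal E\|\le1/2$ and $2\|g\|_1\|\mathcal E\|<\varepsilon$. Then $\det(I-\mathcal E)>0$, and for $\mu\ge C_0H$,
\[
\det(I-\mathcal T(0))=\det(I-\mathcal E)\big(1-\psi(I-\mathcal E)^{-1}\one\big)<0 .
\]
Take $H=\max\{h_0,H_0\}$ and $K=\lceil C_0HL\rceil$. Lemma \ref{L3} gives $\lambda^*(h_0)\le\mu\le C_0H+1/L$. \epf

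\subsection{Discussion}

The linear law has a simple interpretation. To destabilize a loop with $\|G\|_\infty<1$, the delay must splice together well-chosen pieces of the past, and this requires timing. A spontaneous parameter can measure time only by counting its own jumps. Over one delay $\tau$, such a clock errs by about $\sqrt{\tau/\lambda}$. The error falls below the time constant of the plant only when $\lambda$ is at least of order $\tau$.

The proofs of Theorems \ref{T1}(i) and \ref{T2} use only the independence of the values $(\rho_k)$ from the Poisson times. The next result shows that this independence cannot be dropped.

\begin{proposition}\label{P1}
Let $A$ in \eqref{loop} be Hurwitz and $\|G\|_\infty<1<\|g\|_1$. For every $\lambda>0$ there exist a bounded delay process and an initial function such that $\E|x(t)|^2$ is unbounded. The delay is constant between the points of a Poisson process of rate $\lambda$, and its value after each point is a function of the points so far.
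\end{proposition}
\pf Take $\phi$ constant with $c\phi=1$, and put $M(t)=\max_{0\le\sigma\le t}|y(\sigma)|$. For every delay process we have $|x(t)|+|\dot y(t)|\le CM(t)$, with $C$ independent of the delay.

A \emph{step} occupies an interval $[t,t+L)$ and uses two marked times $s_+,s_-\in[0,t]$ and a number $\eta\in(0,1]$. At each Poisson point $t'$ in the interval, set the delay to $t'-s_\pm+\eta$, where the sign is that of $g(t+L-t')$. Call the step successful if every subinterval of length $\eta$ contains a Poisson point. This event has positive probability. On it, the delayed argument stays in $[s_\pm-\eta,s_\pm]$ from time $t+\eta$ to the end of the step. Let $g_+$ and $g_-$ be the integrals of the positive and negative parts of $g$. For a successful step, variation of constants and the bound on $\dot y$ give
\[
|y(t+L)-g_+y(s_+)+g_-y(s_-)|\le\varepsilon M(t),\qquad M(t+L)\le C_1M(t).
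\]
Here $C_1$ is independent of $L$ and $\eta$, and $\varepsilon$ can be made arbitrarily small by taking $L$ large and then $\eta$ small.

A \emph{round} starting at $t$ consists of $2J+1$ steps. The first takes $s_+=s_-=s$, the latest time in $[0,t]$ with $|y(s)|=M(t)$. Up to the error above, it produces the value $G(0)y(s)$, so the values of $y$ at the pair of times $(s,t+L)$ differ by at least $(1-|G(0)|)M(t)$. Each further two steps use the current pair in both orders, and their endpoints form the next pair. Up to the errors, this multiplies the difference by $g_++g_-=\|g\|_1$. Choose $J$ with $\|g\|_1^J(1-|G(0)|)\ge5$, and then $\varepsilon$ so small that the accumulated error is at most $M(t)$. If all the steps succeed, the final difference is at least $4M(t)$, so $M$ at least doubles.

Run rounds one after another. Their successes are independent and have the same positive probability. Collect them into groups of a fixed duration $L'$, each of which contains a successful round with probability at least $1/2$. Truncate the delay at $h=2L'+1$. With probability at least $2^{-k}$, each of the first $k$ groups contains a successful round. On this event the marked times always lie in the current or the preceding group, so the truncation is inactive and $M(kL')\ge2^k$. The bound on $\dot y$ then gives $\E\int_0^{kL'}y^2dt\ge 2^{-k}4^k/C$ for $k\ge2$. Hence $\E|x(t)|^2$ is unbounded. \epf

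The usual factor $1+\lambda(h-h_0)$ comes from the functional
\[
x^TPx+\int_{t-\tau}^tx^TQx\,ds+\lambda\int_{h_0}^h\int_{t-\sigma}^tx^TQx\,ds\,d\sigma .
\]
Its jumps are bounded on each path, regardless of how the new delay is chosen. The resulting test therefore also covers the delays of Proposition \ref{P1}, and for these loops it must deteriorate as $h\to\infty$. The same is true of any parametrization of the functional whose analysis remains valid for such delays.

\begin{remark}
We take the model and the question from \cite{Z}, but none of its theorems. The derivation of the factor $1+2\bar\lambda(\rho)h$ there bounds an integral of past states by the present state, which is not valid along a general trajectory.
\end{remark}

\section{Stabilization by State-Feedback}

For $m=1$, we consider the gain-scheduled controller with memory
\begin{equation}\label{ctrl}
u(t)=K(\rho)x(t)+K_d(\rho)x(t-\tau(\rho)).
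\end{equation}
In \eqref{lmi} the system matrices are multiplied only by $P(\rho)$, so no slack variables are needed.

\begin{theorem}\label{T4}
For given $\lambda>0$, $h_0\ge0$ and $\alpha>0$, let $\delta$ be as in \eqref{delta}. Assume there exist continuous matrix functions $X(\rho)\succ0$, $Y(\rho)$, $Y_d(\rho)$ and a matrix $S\succ0$ such that, for all $\theta,\rho\in\Bs$,
\begin{equation}\label{syn}
\begin{bmatrix}\Xi&\Psi&X(\rho)\\ *&-S&0\\ *&*&-\frac{1}{\lambda+\alpha}X(\theta)\end{bmatrix}\prec0,\qquad
\begin{bmatrix}\Xi&\Psi&X(\rho)&X(\rho)\\ *&-S&0&0\\ *&*&-\frac1\lambda X(\theta)&0\\ *&*&*&-\frac1\delta S\end{bmatrix}\prec0,
\end{equation}
where
\[
\Xi=\Sym[A(\rho)X(\rho)+B(\rho)Y(\rho)]-\lambda X(\rho),\qquad\Psi=A_1(\rho)S+B(\rho)Y_d(\rho).
\]
Then the controller \eqref{ctrl} with $K=YX^{-1}$ and $K_d=Y_dS^{-1}$ makes \eqref{sys} exponentially MSS for every kernel of intensity at most $\lambda$ and every bounded delay $\tau\ge h_0$. Conversely, \eqref{syn} is feasible whenever some continuous gains make the closed loop satisfy the assumptions of Theorem \ref{T2}.
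\end{theorem}
\pf In \eqref{lmi}, replace $A$ by $A+BK$ and $A_1$ by $A_1+BK_d$. Put $X=P^{-1}$, $S=Q^{-1}$, $Y=KX$ and $Y_d=K_dS$, and apply the congruence $\operatorname{diag}(X(\rho),S)$. The off-diagonal block becomes $\Psi$ and the lower right block becomes $-S$. For the two choices of $W$, the upper left block becomes
\[
\Xi+(\lambda+\alpha)X(\rho)X(\theta)^{-1}X(\rho)\quad\text{and}\quad\Xi+X(\rho)\big(\lambda X(\theta)^{-1}+\delta S^{-1}\big)X(\rho).
\]
Schur complements give \eqref{syn}. Each step is reversible. \epf

\begin{remark}
Setting $Y_d=0$ gives a memoryless controller, which needs neither the value of the delay nor an upper bound on it.
\end{remark}

\section{Illustrations}

\subsection{One Delay}

Consider \eqref{loop} with
\[
A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad c=\begin{bmatrix}0&3/2\end{bmatrix}.
\]
Here $G(s)=\frac32s/(s+1)^2$ and $g(t)=\frac32(1-t)e^{-t}$. Thus $\|G\|_\infty=3/4$ and $\|g\|_1=3/e>1$, and Theorem \ref{T3} gives $\lambda^*(h_0)=\Theta(1+h_0)$. For $x^TPx=2x_1^2+x_1x_2+2x_2^2$ we have the identity
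\[
2x^TP(Ax+bv)=v^2-\tfrac34x_1^2-3x_2^2-\big(v-\tfrac12x_1-2x_2\big)^2 .
\]
It shows that \eqref{lmi} holds with $\alpha=1/3$, any $\delta<4/3$, and $Q=c^Tc+\varepsilon I$ for small $\varepsilon>0$. By Theorem \ref{T2}, the loop is exponentially MSS for all bounded delays $\tau\ge h_0$ whenever
\[
\lambda<1/9\qquad\text{or}\qquad\lambda\le h_0/15 .
\]
In comparison, the Krasovskii inequality with constant $P,Q$ and the factor $\delta=1+\lambda(h-h_0)$ requires $\delta\|G\|_\infty^2<1$, that is, $\lambda(h-h_0)<7/9$. For delays in $[150,300]$ this forces $\lambda<0.0052$. Theorem \ref{T2} certifies $\lambda=10$, and continues to do so when $300$ is replaced by any larger bound.

\subsection{Two Delays}

Consider, for $a>0$,
\[
\dot x(t)=-x(t)+\frac a{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}\begin{bmatrix}x_1(t-\tau_1(\rho))\\x_2(t-\tau_2(\rho))\end{bmatrix}.
\]
The coupling matrix has norm $a$, so the small-gain theorem gives stability for all constant delays when $a<1$. Corollary \ref{C1}(b) gives $r=\sqrt2\,a$. For $a<1/\sqrt2$, the system tolerates a positive intensity for all bounded delays. For $1/\sqrt2<a<1$, it is stable for all constant delays, yet jumps of arbitrarily small intensity can destabilize it.

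\section{Concluding Remarks}

For Hurwitz state matrices, delay-independent mean-square stability under all sufficiently rare Poissonian jumps is decided by whether $r$ is below or above one. For one delay and under a common Krasovskii inequality, the tolerated intensity grows at least linearly with the smallest delay. This order is exact for stable scalar loops with $\|G\|_\infty<1<\|g\|_1$.

Several questions remain open: (i) the boundary cases $r=1$ and $\|g\|_1=1$; (ii) the growth of $\lambda^*(h_0)$ for multivariable systems with $r<1$ that do not satisfy \eqref{kra}; (iii) sharper conditions for a prescribed kernel, since our instability results choose the kernel and use finite cycles; and (iv) $\mathcal L_2$ performance, which is not treated here.

\end{document}
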